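# When the Bayes teacher hurts: lower bounds for distilling linear students

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon et al. (2020) explain distillation by showing that the Bayes class-probabilities estimate the risk with less variance than one-hot labels. Must they also train a better student? We construct well-specified binary logistic regression problems, with $N$ samples in dimension $O_\varepsilon(N)$, on which one-hot training has expected error at most $\varepsilon$, while Bayes-distilled linear students have error at least $1/2-\varepsilon$ with high probability. The lower bound holds simultaneously for every weight decay and every class-symmetric loss, convex or not, of the teacher's probability and the student's logit. For smooth convex losses it also covers early-stopped gradient descent. The dimension and norm of the example are optimal up to constants. Finally, we give a fixed kernel problem on which one-hot training has excess error $O(1/N)$, while all these distilled students converge arbitrarily slowly.

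## 1 Introduction

In distillation, a student model is fitted to probabilities supplied by a teacher (Hinton et al., 2015). Menon et al. (2020) gave a statistical account of its success. In their account, the ideal teacher reports the true, or *Bayes*, class-probabilities. This teacher lowers the variance of the empirical risk, and other teachers are judged by their distance from it.

How far can this account be strengthened? Its formal results compare variances and upper bounds. One would like to compare the trained students, and prove that the Bayes teacher does at least as well as one-hot labels, perhaps after tuning the temperature, the regularisation or the loss. Results of this kind are known in low-dimensional settings (§2.3).

We show that no such guarantee holds in general, even for well-specified logistic regression, the model that Menon et al. use to illustrate their theory. Our contributions, all for binary linear or kernel students, are:

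1. We prove an inequality satisfied by the students of *all* distillation objectives when the label noise rate is constant. It yields problems where one-hot training is nearly perfect and every such student is nearly at chance (§3.1–§3.3).
2. We show that the failure persists for imperfect teachers with moderate logits. We also show that the distilled student's excess error has the largest order that the dimension and norm permit (§3.4–§3.5).
3. We give one fixed distribution on which one-hot training has rate $1/N$ and distillation is arbitrarily slow (§4).

The mechanism is as follows. On inputs that the student cannot tell apart, conflicting labels hold the logit at a finite value. On inputs that it can memorise, each one-hot label drives the logit far out. One-hot labels thus give memorisable inputs extra influence, which compensates for the signal lost to memorisation. The Bayes teacher reports the same probability on both kinds of input, and the compensation disappears.

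## 2 Background and notation

### 2.1 Binary classification

We observe a sample $S=\{(x_i,y_i)\}_{i=1}^N$ of independent examples, with $x_i$ in a Hilbert space and $y_i\in\{0,1\}$. Write $p^*(x)=\mathbb P(y=1\mid x)$ and let $\sigma$ be the sigmoid. A problem is *well-specified* if $p^*(x)=\sigma(\langle\theta^*,x\rangle)$ for some $\theta^*$.

A student $\theta$ has logit $\langle\theta,x\rangle$. It predicts by the sign of the logit, breaking ties with a fair coin. The cross-entropy for a target $q\in[0,1]$ is
$$\ell(q,v)=\log(1+e^v)-qv .$$
Let $R(\theta)=\mathbb E\,\ell(y,\langle\theta,x\rangle)$, and let $\operatorname{err}(\theta)$ be the misclassification probability. Their excesses over the Bayes values are $\mathcal E_{\log}(\theta)$ and $\mathcal E_{01}(\theta)$. If $|2p^*(x)-1|$ is always either $0$ or at least $g$, Pinsker's inequality gives
$$\mathcal E_{\log}(\theta)\ge \tfrac g2\,\mathcal E_{01}(\theta).\tag{1}$$

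The *one-hot student* with weight decay $\lambda>0$ is
$$\hat\theta_\lambda=\arg\min_\theta\ \sum_{i=1}^N\ell(y_i,\langle\theta,x_i\rangle)+\frac\lambda2\|\theta\|^2.\tag{2}$$

### 2.2 Knowledge distillation

Standard distillation from the Bayes teacher replaces $y_i$ in (2) by $p^*(x_i)$. We allow much more. A *distillation objective* is
$$F(\theta)=\sum_{i=1}^N\Phi\big(p^*(x_i),\langle\theta,x_i\rangle\big),$$
where $\Phi:[0,1]\times\mathbb R\to\mathbb R$ is any function that treats the two classes alike, meaning $\Phi(q,v)=\Phi(1-q,-v)$.

This includes all temperatures, smoothing or rounding of the teacher, confidence weighting and logit matching. It also includes the double-distillation loss of Menon et al., which for two classes is $\log(\Psi(1-q)+\Psi(q)e^v)-qv$.

The set $\mathcal D(S)$ of *Bayes-distilled students* is the closure of the set of vectors of the following two kinds, taken over all such $\Phi$.

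- **(a)** Global minimisers of $F(\theta)+\omega(\|\theta\|^2)$, where $\omega$ is concave and strictly increasing. Linear $\omega$ gives weight decay.
- **(b)** Iterates of gradient descent on $F$ started at $0$, where $F$ is convex with $H$-Lipschitz gradient and the step size is a constant $\eta\le1/H$.

A lower bound over $\mathcal D(S)$ applies even if the loss, penalty and stopping time are chosen with knowledge of both the sample and the distribution.

### 2.3 Existing comparisons of soft and one-hot labels

Most theory of the exact teacher is favourable. Phuong and Lampert (2019) show that a linear student recovers the teacher on the span of the data. Dao et al. (2021) sharpen the bounds of Menon et al. Zhao and Zhu (2023) prove faster minimax rates from soft labels on finite domains. For SGD, Morad et al. (2026) give improved convergence guarantees, and Xie et al. (2026) show that distillation does not increase the asymptotic covariance in generalised linear models. Ghosh et al. (2026) separate soft from sampled labels in overdetermined logistic regression, again in favour of soft labels.

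Distillation can hurt in practice (Cho and Hariharan, 2019; Lukasik et al., 2022), and Harutyunyan et al. (2023) give upper bounds that grow with the complexity of the teacher's targets. Label noise redrawn at every SGD step can help nonconvex models (HaoChen et al., 2021). In our example the labels are drawn once and the one-hot objective is strongly convex. We know of no earlier separation from the exact teacher that holds for all objectives.

Our construction adapts the core, spurious and noise features that Sagawa et al. (2020) used to study memorisation of minority groups. Kini et al. (2021) counter such effects with margins that depend on known group labels. The behaviour of our one-hot student reflects the split into separable and non-separable parts in Ji and Telgarsky (2019).

## 3 One-hot labels can beat every distillation objective

The argument rests on two facts:

1. a distilled student's norm is controlled by its average logit size, whatever the objective;
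2. a one-hot student can have very different logit sizes on inputs with the same class-probability.

### 3.1 What all distilled students have in common

Fix $p\in(1/2,1)$ and suppose that every nonzero input has $p^*(x)\in\{p,1-p\}$. Replacing $(x,y)$ by $(-x,1-y)$ changes no loss and no error. We may therefore *fold* each example so that its class-probability is $p$.

Let $z_1,\dots,z_M$ be the folded nonzero inputs. Up to an additive constant, $F(\theta)=\sum_i\Phi(p,\langle\theta,z_i\rangle)$.

**Lemma 1.** *Suppose $\langle\theta^\circ,z_i\rangle=1$ for all $i$. Then every $\theta\in\mathcal D(S)$, with logits $v_i=\langle\theta,z_i\rangle$, satisfies*
$$\|\theta\|\le\|\theta^\circ\|\cdot\max\Bigg\{\Big(\frac1M\sum_i v_i^2\Big)^{1/2},\ \frac2M\Big|\sum_i v_i\Big|\Bigg\}.$$

*Proof.* The competitor $v_j\theta^\circ$ has logit $v_j$ on every $z_i$. Hence, for any $\Phi$,
$$\frac1M\sum_jF(v_j\theta^\circ)=F(\theta).\tag{3}$$

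In case (a), compare $\theta$ with each competitor and average. By (3) and concavity,
$$\omega(\|\theta\|^2)\le\frac1M\sum_j\omega\big(v_j^2\|\theta^\circ\|^2\big)\le\omega\Big(\|\theta^\circ\|^2\frac1M\sum_jv_j^2\Big).$$
Since $\omega$ is strictly increasing, this gives the first term of the maximum.

In case (b), smoothness and convexity give, for every $\zeta$,
$$2\eta\big(F(\theta_{s+1})-F(\zeta)\big)\le\|\theta_s-\zeta\|^2-\|\theta_{s+1}-\zeta\|^2,$$
and $F(\theta_s)$ is non-increasing in $s$. Summing up to $\theta=\theta_T$ yields
$$2\eta T\big(F(\theta)-F(\zeta)\big)\le2\langle\zeta,\theta\rangle-\|\theta\|^2 .$$
Average over $\zeta=v_j\theta^\circ$. The left side vanishes by (3), and Cauchy–Schwarz gives the second term.

Finally, the claimed inequality is preserved under limits. ∎

### 3.2 A problem on which distillation fails

Fix $p\in(1/2,1)$ and $\rho\in(0,1/2)$. Put $\tau=\log\frac p{1-p}$ and choose $\gamma>0$ with
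$$\gamma\le\frac{2p-1}{16},\qquad(1+\gamma)^5\max\{\sqrt\rho,\,2\rho\}\le1 .$$
Throughout, $c$ and $C$ are positive constants that depend only on $(p,\rho)$ and may change from line to line. The constant $C_0$ is chosen last and is sufficiently large.

**The distribution.** Take integers $n\le N$ and $d\ge C_0n$, and a real $\Lambda\in[C_0,2\log n]$. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Draw $z\in\mathbb R\times\mathbb R\times\mathbb R^d$ as follows.

| Type | $z$ | Probability |
|---|---|---|
| plain | $(1,0,0)$ | $(1-\rho)\,n/N$ |
| tagged | $(-\gamma,\beta,u)$ | $\rho\,n/N$ |
| idle | $0$ | $1-n/N$ |

Let $x=\pm z$ with a fair random sign, and draw $y$ from the logistic model with
$$\theta^*=\big(\tau,\ (1+\gamma)\tau/\beta,\ 0\big).$$
The problem is well-specified and its classes are balanced. Both nonzero types have $\langle\theta^*,z\rangle=\tau$, so after folding their labels are Bernoulli$(p)$ and independent of the inputs. Idle inputs affect neither training nor excess risk. The main case is $n=N$.

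It remains to choose $\beta$. Set $\lambda=e^{-\Lambda}$, and for $y\in\{0,1\}$ let $h_y$ be the unique solution of
$$\lambda h_y=y-\sigma(\tau+h_y).\tag{4}$$
Equivalently, $h_1(1+e^{\tau+h_1})=e^\Lambda=|h_0|(1+e^{|h_0|-\tau})$ with $h_0<0$. So $h_1/\Lambda\to1$ and $h_0/\Lambda\to-1$ as $\Lambda\to\infty$. For $\Lambda\ge C_0$ we thus have $|h_y|\le2\Lambda$, and $\mu:=ph_1+(1-p)h_0$ lies in $[c\Lambda,2\Lambda]$. Define
$$\beta^2=\frac{(1+\gamma)\tau}{\rho n\mu}.\tag{5}$$
Then $\beta^2$ has order $1/(n\Lambda)$, so $\|x\|^2\le3$ and $\|\theta^*\|^2\le Cn\Lambda$.

**A typical sample.** Let $k$ and $m$ count the plain and tagged examples, and let $U\in\mathbb R^{m\times d}$ have the tags $u$ as rows. Put
$$\Delta=\|UU^\top-I\|_{\rm op},\qquad G=UU^\top+\beta^2\mathbf 1\mathbf 1^\top .$$
For random signs and $m\le2n\le d$, we have $\Delta\le C\sqrt{n/d}$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Together with Chernoff bounds, this shows that the event
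$$\mathcal G=\Big\{m\ge\tfrac{\rho n}2,\quad k+m\le2n,\quad \tfrac m{k+m}\le(1+\gamma)\rho,\quad\Delta\le C\sqrt{n/d}\Big\}$$
has probability at least $1-Ce^{-cn}$. On $\mathcal G$ we have $m\le k$ and $\beta^2m\le C/\Lambda$. For large $C_0$ we also have
$$m\ge\frac1\gamma,\qquad\frac m{k+m}\le(1+\gamma)\rho,\qquad\beta^2m\le\frac{\gamma^4}{64},\qquad\Delta\le\frac\gamma2 .\tag{6}$$
These conditions imply $(1+\gamma)^{-1}I\preceq G\preceq(1+\gamma)I$.

Write a student as $\theta=(a,b,w)$ and put $t=-\gamma a+\beta b$. Its logit is $a$ on a plain input and $t+\langle w,u\rangle$ on a tagged one. For a fresh tag, Hoeffding's inequality gives
$$\mathbb P(\langle w,u\rangle\ge s)\le\exp\big(-ds^2/(2\|w\|^2)\big)\qquad(s>0).\tag{7}$$
A good student therefore needs both $a$ and $t$ to be positive. Distillation cannot achieve this.

**Lemma 2.** *Under (6), every $\theta\in\mathcal D(S)$ satisfies $\|\theta\|\le\frac4\gamma\sqrt m\,|a|$ and $|\beta b|\le\gamma|a|/2$.*

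*Proof.* Let $\theta^\circ=(1,b^\circ,w^\circ)$, where $(b^\circ,w^\circ)$ is the minimum-norm solution of $\beta b^\circ\mathbf 1+Uw^\circ=(1+\gamma)\mathbf 1$. It has logit $1$ on all $M=k+m$ nonzero inputs, and
$$\|\theta^\circ\|^2=1+(1+\gamma)^2\,\mathbf 1^\top G^{-1}\mathbf 1\le1+(1+\gamma)^3m\le(1+\gamma)^4m .$$

The logit vector of $\theta$ is a sum of two vectors. The first comes from $a$ and has entries of size at most $|a|$. The second comes from $(b,w)$, has at most $m$ nonzero entries, and has norm at most $\sqrt{1+\gamma}\,\|\theta\|$. Lemma 1 therefore gives
$$\|\theta\|\le2(1+\gamma)^2\sqrt m\,|a|+(1+\gamma)^{5/2}\max\Big\{\sqrt{\tfrac mM},\,\tfrac{2m}M\Big\}\|\theta\| .$$
By (6) and the choice of $\gamma$, the coefficient of $\|\theta\|$ on the right is at most $1/(1+\gamma)$. Rearranging and using $2(1+\gamma)^3\le4$ proves the first claim. The second follows from $|b|\le\|\theta\|$ and $\beta\sqrt m\le\gamma^2/8$. ∎

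**Proposition 3.** *With probability at least $1-Ce^{-cn}$, every $\theta\in\mathcal D(S)$ has*
$$\mathcal E_{01}(\theta)\ge(2p-1)\,\rho\,\big(1-e^{-cd/n}\big)\,\frac nN .$$

*Proof.* Work on $\mathcal G$. On a nonzero input, disagreeing with the Bayes classifier costs $2p-1$. There are three cases.

- If $a<0$, the student disagrees on all plain inputs, and $1-\rho\ge\rho$.
- If $a=0$, Lemma 2 gives $\theta=0$, which disagrees with probability $1/2\ge\rho$.
- If $a>0$, Lemma 2 gives $t\le-\gamma a/2$ and $\|w\|^2\le Cna^2$. By (7), the student disagrees on at least a fraction $1-e^{-cd/n}$ of the tagged inputs. ∎

### 3.3 One-hot training succeeds

**Proposition 4.** *On the same problem, the one-hot student with $\lambda=e^{-\Lambda}$ satisfies*
$$\mathbb E\,\mathcal E_{01}(\hat\theta_\lambda)\le C\frac nN\Big(e^{-cn}+e^{-cd/(n\Lambda^2)}\Big),$$
$$\mathbb E\,\mathcal E_{\log}(\hat\theta_\lambda)\le C\frac nN\Big(\frac1n+\Lambda^2e^{-\Lambda}+\frac{n\Lambda^2}d\Big).$$

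*Proof.* Write $\hat\theta_\lambda=(a,b,w)$. Let $\bar y$ be the mean folded label of the plain examples, and let $\mathcal G'=\mathcal G\cap\{|\bar y-p|\le(1-p)/2\}$. This event has probability at least $1-Ce^{-cn}$. The first two steps take place on it.

*Step 1: the plain logit.* Up to an additive constant, the objective (2) is the following sum of nonnegative terms:
$$k\,\mathrm{KL}\big(\bar y\,\|\,\sigma(a)\big)+\sum_{i\text{ tagged}}\ell(y_i,v_i)+\frac\lambda2\|\theta\|^2 .\tag{8}$$
Consider a competitor with first coordinate $\hat a=\sigma^{-1}(\bar y)$, so that $|\hat a|\le C$. Choose its other coordinates with minimum norm subject to $v_i=(2y_i-1)\Lambda$ on all tagged examples. Its value in (8) is at most
$$m\lambda+\frac\lambda2\big(\hat a^2+2m(\Lambda+|\hat a|)^2\big)\le Cn\lambda\Lambda^2 .\tag{9}$$

It follows that $\|w\|^2\le Cn\Lambda^2$ and, by Pinsker's inequality, that $|\sigma(a)-\bar y|\le C\Lambda e^{-\Lambda/2}$. For large $C_0$ the last quantity is at most $(1-p)/4$. So $\sigma(a)$ lies in a fixed compact subinterval of $(0,1)$, and
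$$|a-\tau|\le C\big(|\bar y-p|+\Lambda e^{-\Lambda/2}\big).\tag{10}$$

*Step 2: the tagged logit.* All vectors in this step are indexed by the tagged examples. Define $\alpha$ by $\lambda\alpha_i=y_i-\sigma(v_i)$. Stationarity in $(b,w)$ gives
$$b=\beta\,\mathbf 1^\top\alpha,\qquad w=U^\top\alpha,\qquad v=-\gamma a\mathbf 1+G\alpha.\tag{11}$$

Let $h=(h_{y_i})_i$ and $r=\alpha-h$. By (4), $\lambda r_i=\sigma(\tau+h_{y_i})-\sigma(v_i)$. Since $\sigma$ is increasing, $r^\top(v-\tau\mathbf 1-h)\le0$. Moreover,
$$v-\tau\mathbf 1-h=Gr+(UU^\top-I)h+\xi\mathbf 1,\qquad\text{where }\ \xi=\beta^2\mathbf 1^\top h-\gamma a-\tau .$$
As $G\succeq I/2$, these two relations imply $\|r\|\le2\sqrt m\,(2\Lambda\Delta+|\xi|)$. Now $t-\tau=\xi+\beta^2\mathbf 1^\top r$ and $\beta^2m\le C/\Lambda$, so
$$|t-\tau|\le C(|\xi|+\Delta).$$
Put $Z=\beta^2\mathbf 1^\top h-(1+\gamma)\tau$, so that $\xi=Z-\gamma(a-\tau)$. With (10), we obtain
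$$|a-\tau|+|t-\tau|\le C\Big(|\bar y-p|+|Z|+\Lambda e^{-\Lambda/2}+\sqrt{n/d}\Big).\tag{12}$$

*Step 3: the risks.* Unconditionally, $\beta^2\mathbf 1^\top h$ is a sum of $N$ independent terms. Each has size at most $C/n$ and is nonzero with probability at most $n/N$. By (5), $\mathbb EZ=0$, and so $\mathbb EZ^2\le C/n$. Likewise $\mathbb E[(\bar y-p)^2;\mathcal G]\le C/n$.

By Bernstein's inequality, $|Z|$ and $|\bar y-p|$ are below any fixed positive constant except with probability exponentially small in $n$. For large $C_0$, (12) then gives $a,t\ge\tau/2$ with probability at least $1-Ce^{-cn}$. The first claim follows from (7), applied to $-w$, and $\|w\|^2\le Cn\Lambda^2$.

For the second claim, use $\mathrm{KL}(\sigma(\tau)\|\sigma(v))\le(v-\tau)^2/8$ to get
$$\mathcal E_{\log}(\hat\theta_\lambda)\le\frac n{8N}\Big((a-\tau)^2+(t-\tau)^2+\frac{\|w\|^2}d\Big).$$
By (12), the expectation of this over $\mathcal G'$ obeys the stated bound.

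Off $\mathcal G'$, comparison with $\theta=0$ gives $\|\hat\theta_\lambda\|^2\le2(k+m)/\lambda\le2n^2(k+m)$. Also $\mathcal E_{\log}(\theta)\le\frac nN(1+2\|\theta\|)$ for every $\theta$. By Cauchy–Schwarz, the complement of $\mathcal G'$ contributes at most $C\frac nN n^{3/2}e^{-cn}\le C/N$. ∎

Combining the two propositions gives our main result.

**Theorem 5.**

1. *For every $\varepsilon\in(0,1/2)$ there are $C_\varepsilon$ and $\lambda>0$ such that the following holds for all $N\ge C_\varepsilon$. There is a well-specified problem with balanced classes, dimension at most $C_\varepsilon N$, $\|x\|^2\le3$ and $\|\theta^*\|^2\le C_\varepsilon N$, on which*
$$\mathbb E\operatorname{err}(\hat\theta_\lambda)\le\varepsilon,\qquad\mathbb E\,\mathcal E_{\log}(\hat\theta_\lambda)\le\varepsilon,$$
*while with probability at least $1-\varepsilon$ every $\theta\in\mathcal D(S)$ has $\operatorname{err}(\theta)\ge\frac12-\varepsilon$.*
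2. *For all large $N$ there is a well-specified problem in dimension $N^3+2$ on which, for $\lambda=N^{-2}$,*
$$\mathbb E\,\mathcal E_{\log}(\hat\theta_\lambda)\le C/N,\qquad\mathbb E\,\mathcal E_{01}(\hat\theta_\lambda)\le Ce^{-cN},$$
*while with probability at least $1-Ce^{-cN}$ every $\theta\in\mathcal D(S)$ has both excess risks at least $c$.*

*Proof.* Take $n=N$, so that the Bayes error is $1-p$.

For part 1, set $p=1-\varepsilon/2$ and $\rho=(1-\varepsilon)/2$. Choose $\Lambda$, then $d/N$, then $N$ large in terms of $\varepsilon$. Proposition 4 gives the one-hot bounds. Proposition 3 gives error at least
$$1-p+(2p-1)\rho\big(1-e^{-cd/N}\big)\ge\tfrac12-\tfrac\varepsilon2-e^{-cd/N}.$$

For part 2, fix any $p$ and $\rho$, set $\Lambda=2\log N$ and $d=N^3$, and use both propositions together with (1). ∎

The value $1/2$ cannot be raised, since $0\in\mathcal D(S)$.

### 3.4 Imperfect teachers and mixed labels

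Lemma 1 uses the fact that the teacher is exactly constant after folding. For the cross-entropy, the failure survives large perturbations of the teacher.

**Proposition 6.** *Consider the problem of §3.2 on the event $\mathcal G$. Let $q_i$ be any folded targets, possibly dependent on the whole sample. Suppose their mean $\bar q$ on the plain examples is at least $(2p+1)/4$, and $|\sigma^{-1}(q_i)|\le c\Lambda$ on the tagged examples. Then for every weight decay $\lambda'>0$, the student obtained from (2) with targets $q_i$ has*
$$\mathcal E_{01}\ge(2p-1)\frac{\rho n}{2N}.$$

*Proof.* Write $K=c\Lambda$, and define $\alpha$ by $\lambda'\alpha_i=q_i-\sigma(v_i)$, so that (11) holds. Stationarity in $a$, together with $m\le k$ and $\bar q\ge\frac12+4\gamma$, gives
$$\lambda'a=k(\bar q-\sigma(a))-\gamma\sum_{i\text{ tagged}}(q_i-\sigma(v_i))\ \ge\ k\big(\tfrac12+3\gamma-\sigma(a)\big).$$

Suppose first that $\sigma(a)\le\frac12+2\gamma$. Then $\lambda'a\ge\gamma k\ge1$, so $a>0$ and $\|\alpha\|\le\sqrt m/\lambda'\le\sqrt m\,a$.

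Otherwise $a\ge8\gamma$. Summing the inequalities $\alpha_i(v_i-\sigma^{-1}(q_i))\le0$ and using (11) gives $\alpha^\top G\alpha\le\|\alpha\|\sqrt m\,(K+\gamma a)$. Hence $\|\alpha\|\le2\sqrt m\,(K+\gamma a)$.

In both cases $a>0$ and $\|\alpha\|\le(1+K/\gamma)\sqrt m\,a$. Since $\beta^2m\le\min\{\gamma^4/64,\,C/\Lambda\}$, a small enough $c$ ensures
$$|\beta b|\le\beta^2m(1+K/\gamma)\,a\le\gamma a/2 .$$
Thus $t<0$. As $\langle w,u\rangle$ is symmetric, the student is wrong on at least half of the tagged inputs. ∎

### 3.5 Discussion and implications

▷ *Less variance can give a worse student.* Consider the targets $q_i=(1-\nu)p^*(x_i)+\nu y_i$, which mix the distillation and one-hot losses. They are unbiased for $p^*(x_i)$, and their variance grows as $\nu^2$. The bias–variance criterion of Menon et al. therefore prefers small $\nu$.

On the problem of Theorem 5(2), Proposition 6 shows that, with high probability, every $\nu\le1-N^{-c}$ has constant excess risk at every weight decay. Yet $\nu=1$ has excess risk $O(1/N)$. This does not contradict their variance inequality, which concerns a fixed predictor. It shows that the inequality cannot be upgraded to an ordering of trained students.

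▷ *The harm is as large as possible.* Fix $p$, and consider well-specified problems in dimension $D$ with $\|x\|^2\le3$, $\|\theta^*\|\le B$ and $p^*\in\{1-p,\frac12,p\}$. By (1) and Proposition 8 in the appendix, tuned standard distillation always has expected excess error
$$O\big(\min\{N,B^2,D\}/N\big).$$
Propositions 3 and 4 attain this order, with $\Lambda$ constant and $n$ a small multiple of $\min\{N,B^2,D\}$. Once that minimum is large, the one-hot excess error can be made smaller by any prescribed constant factor. With $d=n^2$ it is exponentially smaller in $n$.

Proposition 8 also shows that a constant gap in cross-entropy requires the one-hot student to use $\lambda=O(1)$. So the dimension, norm and weight decay in Theorem 5(1) all lie at their thresholds, up to constants.

▷ *No loss function imitates label noise.* In our problem, $p^*(x)$ determines the noiseless label. The set $\mathcal D(S)$ therefore contains the students trained on *clean* labels with any margin loss and weight decay. Theorem 5(1) says that flipping an arbitrarily small constant fraction of clean labels can lift logistic regression from near chance to near-perfect accuracy, and that no change of loss does the same. This is a counterpart to the result of Long and Servedio (2010), in which random label noise defeats every convex potential.

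▷ *What escapes the bound.* The lower bound concerns objectives and is not information-theoretic. Sampling one label per input from the teacher, and keeping it fixed, reproduces the one-hot student. Losses that inspect $x$ directly and non-Euclidean penalties are also outside $\mathcal D(S)$.

The nonlinearity of the one-hot student matters as well. With the square loss and weight decay, the student is linear in the labels. The distilled student is then the conditional mean of the one-hot student, and by Jensen's inequality its expected squared risk is no larger.

## 4 A separation on one fixed distribution

The problems above depend on $N$, and $\beta$ is matched to $\lambda$. Both features can be removed for the classification error. We use exactly orthonormal tags, which corresponds to a kernel with a diagonal ("nugget") term and a non-separable feature space.

**Theorem 7.** *Let $\varepsilon_N\to0$ be any positive sequence. There is a distribution with features in a Hilbert space, $\|x\|^2\le3$ and $\inf_\theta\mathcal E_{\log}(\theta)=0$, such that:*

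1. *for all large $N$, with probability at least $1-Ce^{-c\sqrt N}$, every $\theta\in\mathcal D(S)$ has $\mathcal E_{01}(\theta)\ge\varepsilon_N$;*
2. *for every $N$ there is $\lambda_N>0$ such that $\mathbb E\,\mathcal E_{01}(\hat\theta_\lambda)\le C/N$ for all $\lambda\in(0,\lambda_N]$.*

*Proof.* Take mutually orthogonal blocks $j=1,2,\dots$, where block $j$ has probability $2^{-j}$. Each block is a copy of the problem in §3.2 with no idle inputs and with its own $\beta_j\in(0,1]$. Its tag is $u_s$, where $(u_s)_{s\in[0,1]}$ is an orthonormal family and $s$ is uniform. Almost surely $\Delta=0$, and a fresh tag has $\langle w,u_s\rangle=0$.

Using the true parameters on the first $J$ blocks and zero elsewhere gives $\mathcal E_{\log}\le2^{-J}$. So the infimum is zero.

*Part 1.* For large $N$, let $j(N)$ be the largest $j$ with
$$2^{-j}\ge\max\{N^{-1/2},\sqrt{\varepsilon_N}\}.$$
Since $j(N)\to\infty$, each $j$ equals $j(N)$ for only finitely many $N$. Choose $\beta_j$ so that $\beta_j^2N\le\gamma^4/64$ for all of them. Block $j(N)$ receives at least $\sqrt N$ examples in expectation, so it satisfies (6) with probability at least $1-Ce^{-c\sqrt N}$.

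The restriction of a distilled student to a block is a distilled student for that block. Indeed, $F$ is a sum over blocks, gradient descent acts on each block separately, and $\omega(\cdot+\text{const})$ remains concave and strictly increasing. Lemma 2 and the three cases of Proposition 3 now give, for large $N$,
$$\mathcal E_{01}(\theta)\ge(2p-1)\rho\,2^{-j(N)}\ge(2p-1)\rho\sqrt{\varepsilon_N}\ge\varepsilon_N .$$

*Part 2.* Call a block *good* if both labels occur among its plain examples, and the Bayes label has a strict majority in each of its two types. By Chernoff bounds, block $j$ fails to be good with probability at most $Ce^{-cN2^{-j}}$.

Fix a good block and let $\lambda\to0$. The comparison behind (9) needs only $G\succeq I/2$, and the left side of (9) tends to zero. Hence $a\to\sigma^{-1}(\bar y)$, which is finite and has the correct sign.

For the tagged examples, (11) gives $v_i=t+\alpha_i$, and so
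$$\lambda\alpha_i=y_i-\sigma(t+\alpha_i).$$
The solution $\alpha_i$ is decreasing in $t$. At $t=0$ it equals $(2y_i-1)A_\lambda$, where $A_\lambda\to\infty$. If $t\le0$, the strict majority therefore gives $\mathbf 1^\top\alpha\ge A_\lambda$. Then
$$t=-\gamma a+\beta_j^2\,\mathbf 1^\top\alpha>0$$
for small $\lambda$, a contradiction. So the student agrees with the Bayes classifier almost everywhere on the block once $\lambda$ is small.

The pair $(a,t)$ depends only on $\lambda$, $j$ and the four label counts of the block. For $j\le N$ there are finitely many choices of $j$ and counts, so one $\lambda_N$ serves them all. Finally,
$$\mathbb E\,\mathcal E_{01}(\hat\theta_\lambda)\le2^{-N}+C\sum_j2^{-j}e^{-cN2^{-j}}\le2^{-N}+2C\int_0^\infty e^{-cNs}\,ds=O(1/N).\qquad∎$$

The proof of part 2 uses only that $a$ stays bounded when it determines the sign of $t$. It therefore holds, with the same $\lambda_N$, if the Bayes label of each type in each block is chosen arbitrarily. The one-hot student learns all of these targets, so its success does not come from a bias toward one of them.

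## 5 Conclusion

The Bayes teacher gives a less variable estimate of the risk of every fixed predictor. For linear students in high dimension, it can nevertheless produce a near-chance classifier on a problem that one-hot labels solve. No class-symmetric function of the teacher's probability and the student's logit repairs this under weight decay. It remains open whether the same separation holds for networks that learn their features, and whether some simple input-dependent objective always matches one-hot training.

## Appendix A. Matching upper bounds

Let $\tilde\theta_\lambda$ be the standard Bayes-distilled student, given by (2) with $p^*(x_i)$ in place of $y_i$. The three bounds below follow known arguments, from Srebro et al. (2010), Phuong and Lampert (2019) and Shalev-Shwartz et al. (2010) respectively. We include proofs for completeness.

**Proposition 8.** *Suppose $\|x\|\le\kappa$.*

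1. *If the problem is well-specified and $\lambda=\kappa^2/4$, then*
$$\mathbb E\,\mathcal E_{\log}(\tilde\theta_\lambda)\le\frac{\kappa^2\|\theta^*\|^2}{2(N+1)}.$$
2. *If the problem is well-specified in $\mathbb R^D$, then $\tilde\theta_0=\lim_{\lambda\to0}\tilde\theta_\lambda$ has $\mathbb E\,\mathcal E_{01}(\tilde\theta_0)\le D/(N+1)$.*
3. *For any distribution and any $\lambda>0$, with $\delta=2\kappa^2/\lambda$,*
$$\mathbb E\,|R(\tilde\theta_\lambda)-R(\hat\theta_\lambda)|\le2\delta+4\sqrt\delta .$$

*Proof.* *Part 1.* Draw $N+1$ inputs and put $F_i(\theta)=\mathrm{KL}(p^*(x_i)\,\|\,\sigma(\langle\theta,x_i\rangle))$. Each $F_i$ is nonnegative, convex and $\lambda$-smooth, so $\|\nabla F_i\|^2\le2\lambda F_i$.

Let $\theta$ be trained on all the inputs, and $\theta_{-i}$ on all but the $i$th. Strong convexity gives $\|\theta_{-i}-\theta\|\le\|\nabla F_i(\theta)\|/\lambda$, and hence
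$$F_i(\theta_{-i})\le F_i(\theta)+\frac3{2\lambda}\|\nabla F_i(\theta)\|^2\le4F_i(\theta).$$
Comparison with $\theta^*$ gives $\sum_iF_i(\theta)\le\lambda\|\theta^*\|^2/2$. Averaging over $i$ and taking expectations proves the claim.

*Part 2.* The limit is the minimum-norm minimiser of the unregularised objective. It matches $\theta^*$ on the training inputs, and so on their span. Among $N+1$ vectors in $\mathbb R^D$, at most $D$ lie outside the span of the others. The claim follows by exchangeability.

*Part 3.* Let $\bar\theta$ minimise $R_\lambda=R+\frac\lambda{2N}\|\cdot\|^2$. For either student $\theta$, put $Q=R_\lambda(\theta)-R_\lambda(\bar\theta)$.

Each student minimises an unbiased estimate of $R_\lambda$. Each loss is $\kappa$-Lipschitz in $\theta$, and replacing one example moves $\theta$ by at most $2\kappa/\lambda$. The expected generalisation gap is therefore at most $\delta$, which gives $\mathbb EQ\le\delta$.

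Now
$$R(\theta)-R(\bar\theta)=Q-\frac\lambda{2N}\|\theta-\bar\theta\|^2-\frac\lambda N\langle\bar\theta,\theta-\bar\theta\rangle .$$
Strong convexity gives $\frac\lambda{2N}\|\theta-\bar\theta\|^2\le Q$, and comparison with $0$ gives $\frac\lambda{2N}\|\bar\theta\|^2\le1$. Thus $|R(\theta)-R(\bar\theta)|\le Q+2\sqrt Q$. Take expectations and add the bounds for the two students. ∎
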